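# Distance Concentration or a Few Linear Features: A Dimension-Free Theorem for Every Norm and Every Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distances between high-dimensional random points often become almost equal, and high-dimensional data often behave as if they had few dimensions. We prove that, for log-concave data, the second phenomenon is the only escape from the first. For every norm and every log-concave distribution, there are $m$ linear features that determine the distance between two independent samples, up to $\varepsilon$ times the mean distance, with probability $1-\delta$. Here $m\le\exp(\mathrm{poly}(1/\varepsilon,\log(1/\delta)))$ does not depend on the dimension, the norm or the distribution. At least exponential growth in $1/\varepsilon$ is necessary. A theorem of this kind was known for Gaussian data, by an argument that already fails for the uniform cube. We also obtain a necessary and sufficient condition for distance concentration, and a nearly optimal concentration rate when the norm and the data share enough symmetries.

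## 1 Introduction

Nearest neighbor search, clustering and classification all need some distances to be clearly smaller than others. In high dimension this contrast can vanish. Peng, Gui and Wu [1] trace the curse of dimensionality to two causes. One is *distance concentration*. The other is the *manifold effect*, in which a few features carry the useful variation. They study the two separately, for independent coordinates and three classical distances. This leaves open which distances concentrate on which data, and how the two causes are related.

For independent coordinates and Minkowski distances, concentration follows from the law of large numbers [1], [2], [3]. Durrant and Kabán [4] showed that latent linear factors can prevent it. The converse question is whether a well-chosen distance can keep its contrast without relying on a few linear features.

For dependent coordinates, the standard model is a log-concave distribution. This class includes Gaussian and exponential laws and the uniform law on any convex body. Even the Euclidean case is then deep. It is the thin-shell theorem of Klartag [5], whose sharp form is due to Klartag and Lehec [6].

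For arbitrary norms, the Gaussian case is well understood. Paouris and Valettas [7] proved that every norm concentrates on Gaussian data after a suitable linear change of variables. The closest result to ours is due to De, Nadimpalli, O'Donnell and Servedio [8]. They showed that under the Gaussian measure every norm is approximated by a norm depending on boundedly many directions. Related "junta theorems" treat particular classes of functions on product spaces [9], [10], [11].

The Gaussian argument depends on Sudakov's inequality, which covers the dual unit ball by boundedly many small Euclidean balls. No such covering exists for the Chebyshev norm on the uniform cube. Its mean is bounded, yet its dual ball contains $d$ orthonormal vectors. In the same example, even a dimension-free Poincaré inequality only bounds the fluctuations by the order of the mean.

We smooth the gradient of the norm with the diffusion attached to the moment map of the distribution [12], [13]. This diffusion has linear drift, so the smoothed gradient still nearly attains the norm. It also has positive curvature [14], and we use this to show that the principal components of the smoothed gradient decay at a dimension-free rate. Stochastic localization [16], [17] then shows that the leading components determine the distance. The use of hypercontractivity follows the idea of [9], and the use of principal components of a gradient follows the active subspace method [15].

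Our contributions are the following.

- **Few features determine every distance (Theorem 2, the main result).** Let $X,X'$ be independent samples from a log-concave distribution on $\mathbb R^d$, and let $\|\cdot\|$ be any norm. For $0<\varepsilon,\delta\le1/2$ there are a linear map $L:\mathbb R^d\to\mathbb R^m$ and a function $g$ with
$$\Pr\Big(\big|\,\|X-X'\|-g(LX-LX')\big|>\varepsilon\,\mathbf E\|X-X'\|\Big)\le\delta,\qquad m\le e^{C\varepsilon^{-7}\log^{13}(1/\delta)}.$$
Some examples require $m\ge e^{c/\varepsilon}$.
- **Symmetry forces concentration (Theorem 1).** If the common symmetries of the norm and the data act irreducibly, the relative fluctuation of the distance is $O((\log\log d)^2/\log d)$. This is optimal up to the factor $(\log\log d)^2$.
- **A criterion for concentration (Theorem 3).** Distances concentrate if and only if they are asymptotically uncorrelated with every threshold test on a single linear feature.

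Section 2 collects the tools. Sections 3 and 4 treat distance concentration and the manifold effect. Section 5 concludes.

## 2 Background Mathematics

We write $|\cdot|$ for the Euclidean norm, $P_F$ for the orthogonal projection onto a subspace $F$, and $G$ for a standard Gaussian vector. The letters $C,c$ denote positive universal constants that may change between occurrences. A random vector is *log-concave* if it has a log-concave density on $\mathbb R^d$ or on an affine subspace. It is *isotropic* if it has mean zero and covariance $I$.

**Prékopa's Theorem and Borell's Lemma** [18]**:** Marginals and convolutions of log-concave functions are log-concave. If $X$ is log-concave and $N$ is a seminorm, then $\|N(X)\|_{L^q}\le Cq\,\mathbf E N(X)$ for $q\ge1$.

**Klartag's Inequality** [19]**:** If $X$ is log-concave in $\mathbb R^k$ with $\operatorname{Cov}X\preceq I$, then $\operatorname{Var}f(X)\le C\log(2k)\,\mathbf E|\nabla f(X)|^2$ for smooth $f$.

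**Strong Log-Concavity** [20]**:** Suppose the density of $X$ is $e^{-\langle Hx,x\rangle/2}$ times a log-concave function, with $H\succeq0$. Then $\operatorname{Cov}(H^{1/2}X)\preceq I$. If $|f(x)-f(y)|\le|H^{1/2}(x-y)|$ on the support, then $\Pr(|f(X)-\mathbf Ef(X)|\ge r)\le2e^{-r^2/2}$.

**Sudakov's Inequality:** If $\theta_1,\dots,\theta_N$ have pairwise Euclidean distances at least $\zeta$, then $\mathbf E\max_i\langle\theta_i,G\rangle\ge c\zeta\sqrt{\log N}$.

**Caffarelli's Contraction Theorem** [21], [22]**:** Let $e^{-U}$ and $e^{-V}$ be log-concave probability densities with $\nabla^2U\preceq aI$ and $\nabla^2V\succeq bI$ in the distributional sense. The Brenier map from $e^{-U}$ to $e^{-V}$ is $\sqrt{a/b}$-Lipschitz.

**Kolesnikov's Curvature Bound** [14]**:** Let $\nabla\Phi$ be a smooth Brenier map between smooth positive densities $e^{-U}$ and $e^{-V}$, with $V$ convex. For the metric $\nabla^2\Phi$ and the measure $e^{-U}dy$, the Bakry–Émery Ricci tensor is at least $\frac12\nabla^2U$.

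**Bakry–Émery Theorem** [20]**:** Consider a complete Riemannian manifold with a smooth probability measure whose Bakry–Émery Ricci tensor is at least half the metric. Its reversible diffusion does not explode. Its semigroup satisfies $\|S_tf\|_{L^{1+e^t}}\le\|f\|_{L^2}$. The squared Riemannian gradient of $S_tf$ is at most $S_t(f^2)/(2t)$.

The first lemma is a form of stochastic localization in which the losses depend on the ranks of the measurements and not on $d$. Localization adapted to a subspace appears in [23]. The comparison with a Gaussian in part (c) follows [24], [25].

**Lemma 1:** There is a universal $c_0>0$ with the following properties. Let $X$ be log-concave with $\operatorname{Cov}X\preceq I$, and let $q\ge4$. Let $P_1,\dots,P_r$ be orthogonal projections, and let $\ell_j\ge\max(q,\log\operatorname{rank}P_j)$.

(a) Let $h_j>0$ satisfy $\sum_jh_j\ell_j\le c_0$. Put $Y=(h_jP_jX+G_j)_{j\le r}$, where the $G_j$ are standard Gaussian in the ranges of the $P_j$, independent of each other and of $X$. Then $\operatorname{Cov}(X\mid Y)\preceq2I$ with probability at least $1-e^{-q}$.

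(b) Suppose $|\psi(x)-\psi(y)|\le\sum_jb_j|P_j(x-y)|$ on the support of $X$, with $b_j\ge0$. For a median $a$ of $\psi(X)$,
$$\Pr\Big(|\psi(X)-a|>C\sqrt q\sum_j2^j\ell_jb_j\Big)\le5e^{-q}.$$

(c) If $X$ is isotropic in $\mathbb R^m$ and $\theta_1,\dots,\theta_N$ are $\zeta$-separated, then
$$\mathbf E\max_i\langle\theta_i,X\rangle\ge\frac{c\zeta\sqrt{\log N}}{\log(2m)}.$$

***Proof:*** (a) For $0\le u\le1$, observe $uh_jP_jX+B_j(u)$, where the $B_j$ are independent Brownian motions in the ranges of the $P_j$. Let $\nu_u$ be the conditional law of $X$, with mean $a_u$ and covariance $A_u$. Its density is $e^{-u\langle Hx,x\rangle/2}$ times a log-concave function, where $H=\sum_jh_j^2P_j$. At time 1 it is the law of $X$ given $Y$. Note that $\|H\|_{op}\le c_0^2/q^2$.

The localization equations [16], [17] hold with independent Brownian motions $W_j$ in the ranges of the $P_j$:
$$d\!\int\! f\,d\nu_u=\sum_jh_j\langle\operatorname{Cov}_{\nu_u}(f,x),dW_j\rangle,\qquad dA_u=\sum_jh_j\kappa_u(dW_j)-A_uHA_u\,du. \tag{1}$$
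Here $\kappa_u(v)=\int\langle v,x-a_u\rangle(x-a_u)(x-a_u)^Td\nu_u$. Put $M^j_u=h_j\int_0^u\kappa(dW_j)$, and let $\sigma$ be the first time that $\|\sum_jM^j_u\|_{op}=1/4$. For $u\le1\wedge\sigma$, Eq. (1) gives
$$A_0-\tfrac12I\preceq A_u\preceq\tfrac54I. \tag{2}$$
It therefore suffices to show that $\Pr(\sigma\le1)\le e^{-q}$.

The quadratic form of a matrix $B$ of rank at most $k$ depends on at most $2k$ directions. Apply Klartag's inequality to that marginal of $\nu_u$, and then Cauchy–Schwarz. Before time $\sigma$, for unit $v$, this gives
$$\operatorname{tr}(\kappa_u(v)B^T)\le C\sqrt{\log(4k)}\,\|B\|_{HS}. \tag{3}$$

Fix $j$, let $e_1,\dots,e_m$ be an orthonormal basis of the range of $P_j$, and put $K=\sum_i\kappa_u(e_i)^2$. By symmetry of the third moment tensor, $\langle Kv,v\rangle=\|\kappa_u(v)P_j\|_{HS}^2$. Taking $B=\kappa_u(v)P_j$ in Eq. (3) yields $\|K\|_{op}\le C\ell_j$.

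Next take for $B$ the best rank-$k$ approximation of $\kappa_u(e_i)$. The $k$-th singular value of $\kappa_u(e_i)$ is then seen to be at most $C\sqrt{\log(4k)/k}$. The fourth powers of these bounds are summable, so $\|K\|_{HS}\le Cm$. For an even integer $p\in[\ell_j,2\ell_j]$, we obtain
$$(\operatorname{tr}K^{p/2})^{2/p}\le\|K\|_{op}^{1-4/p}\|K\|_{HS}^{4/p}\le C\ell_j.$$

Let $y(u)=\mathbf E\operatorname{tr}(M^j_{u\wedge\sigma})^p$. For symmetric matrices and $0\le i\le p-2$, we have $\operatorname{tr}(M^i\kappa M^{p-2-i}\kappa)\le\operatorname{tr}(M^{p-2}\kappa^2)$. Itô's formula and Hölder's inequality therefore give
$$y'\le Cp^2h_j^2\ell_j\,y^{1-2/p},\qquad\text{so}\qquad y(1)^{1/p}\le Ch_j\ell_j.$$
Since $p\ge q$, summing over $j$ bounds the $L^q$ norm of $\|\sum_jM^j_{1\wedge\sigma}\|_{op}$ by $Cc_0$. Markov's inequality gives $\Pr(\sigma\le1)\le(4Cc_0)^q\le e^{-q}$ for small $c_0$.

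(b) Use the same process with $h_j=c_02^{-j}/\ell_j$. Then $|\psi(x)-\psi(y)|\le b|H^{1/2}(x-y)|$, where $b=\sum_jb_j/h_j$.

The martingales $\nu_u(\psi\ge a)$ and $\nu_u(\psi\le a)$ start at $1/2$ or more. By Eqs. (1) and (2), their quadratic variations up to time $1\wedge\sigma$ are at most $c_0^2/q^2$. The exponential martingale inequality and the bound on $\sigma$ show that both are at least $1/4$ at time 1, with probability at least $1-3e^{-q}$.

On this event, strong log-concavity puts $a$ within $3b$ of $\int\psi\,d\nu_1$. It also gives $\nu_1(|\psi-a|>(3+\sqrt{2q})b)\le2e^{-q}$. Averaging over $\nu_1$ proves (b).

(c) Take $r=1$, $P_1=I$, $q=4$ and $h_1=c_0/\max(4,\log m)$. Let $f=\max_i\langle\theta_i,\cdot\rangle$. Put $N_u=\int_0^u\tilde A\,dW_1$, where $\tilde A=A$ before $\sigma$ and $\tilde A=I$ afterwards. By Eq. (2), $\tilde A\succeq I/2$.

The function $U(u,x)=\mathbf Ef(x+\frac12\sqrt{1-u}\,G)$ is convex in $x$, so Itô's formula shows that $U(u,N_u)$ is a submartingale. Also $h_1N_{1\wedge\sigma}=a_{1\wedge\sigma}$ is a conditional expectation of $X$. Sublinearity of $f$ and Jensen's inequality give
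$$\tfrac12\mathbf Ef(G)\le\mathbf Ef(N_1)\le h_1^{-1}\mathbf Ef(X)+e^{-4}\,\mathbf Ef(G).$$
Sudakov's inequality finishes the proof. ∎

**Lemma 2:** Let $X$ have a log-concave density with $\operatorname{Cov}X\preceq2I$. Let $\dim F=m$ and $q\ge1$. With probability at least $1-e^{-q}$,
$$\operatorname{Cov}(X\mid P_FX)\preceq C(m+q)^2I.$$

***Proof:*** Assume $\mathbf EX=0$ and $m\ge1$. Let $Y=P_FX$ have upper semicontinuous density $\rho$, with maximum $\rho_*=\rho(y_0)$. Since $\sqrt{\rho_*\rho(y)}\le\rho((y+y_0)/2)$, we have $\mathbf E\sqrt{\rho_*/\rho(Y)}\le2^m$. Hence $\rho_*/\rho(Y)\le4^me^{2q}$ with probability at least $1-e^{-q}$.

Take a unit vector $v\perp F$ and put $\xi=\langle v,X\rangle$. By Prékopa's theorem, $f(y,r)=\rho(y)\Pr(\xi\ge r\mid Y=y)$ is jointly log-concave. We have $f\le\rho_*$ and $\Pr(\xi\ge-2)\ge1/2$. Therefore
$$2^m\Pr\Big(\xi\ge\frac{r-2}2\Big)=\int f\Big(\frac{y+y'}2,\frac{r-2}2\Big)dy'\ge\int\sqrt{f(y,r)f(y',-2)}\,dy'\ge\frac12\sqrt{\frac{f(y,r)}{\rho_*}}.$$
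By Borell's lemma, the left side is at most $C2^me^{-cr}$. On the event above, which does not depend on $v$, we get $\Pr(\xi\ge r\mid Y)\le C16^me^{2q-cr}$. Integrating these tails for $v$ and $-v$ proves the lemma. ∎

## 3 Distance Concentration

In this section we replace a norm by a function that varies slowly in all but a few directions, and deduce concentration under symmetry.

Throughout, $X$ has a log-concave density on $\mathbb R^d$ and $\|\cdot\|$ is a norm. The function $\varphi$ is convex and satisfies $|\varphi(x)-\varphi(y)|\le\|x-y\|$. We let $\Gamma$ be a group, possibly trivial, of invertible linear maps preserving both $\varphi$ and the law of $X$.

### 3.1 A Diffusion with Linear Drift

**Definition:** $X$ is *regular* if it is isotropic and has a smooth density $e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $0<\alpha\le\beta<\infty$.

It suffices to prove Theorems 1 and 2 for regular $X$. Their statements are affinely invariant, so we may take $X$ isotropic, and then $\Gamma$ consists of orthogonal maps. Multiply the density of $X+\sqrt\eta\,G$ by $e^{-\eta|x|^2}$ and normalize. The Hessian of the resulting potential lies between $2\eta I$ and $(2\eta+1/\eta)I$. Now center the new vector and multiply it by the inverse square root of its covariance.

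The result is regular and $\Gamma$-invariant. As $\eta\to0$, it converges to $X$ in total variation, with bounded second moments. None of our estimates depends on $\alpha$ or $\beta$, so they pass to $X$.

The diffusion in the next lemma was studied in [13], [14]. We construct it directly to ensure that the underlying metric is complete.

**Lemma 3:** Let $X$ be regular. There is a stationary reversible diffusion $(X_t)$, with the law of $X$ as its marginal, whose semigroup $S_t=e^{t\mathcal L}$ commutes with $\Gamma$ and has the following properties.

(a) $dX_t=-X_t\,dt+dN_t$, where $N$ is a continuous martingale with covariation $2\tau(X_t)\,dt$ and $\tau$ is a bounded matrix field. In particular, $\mathbf E[X_t\mid X_0]=e^{-t}X_0$.

(b) $\langle\tau\theta,\theta\rangle\le4S_1(\langle\theta,\cdot\rangle^2)$ for all $\theta\in\mathbb R^d$.

(c) If $f$ lies in the spectral subspace $[0,\Lambda]$ of $-\mathcal L$, then $\|f\|_{L^p}\le p^\Lambda\|f\|_{L^2}$ for $p\ge2$.

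***Proof:*** Let $\mathcal C$ be the set of $\Gamma$-invariant convex functions $\Phi\ge0$ with $\Phi(0)=0$ and $\beta^{-1}I\preceq\nabla^2\Phi\preceq\alpha^{-1}I$ in the distributional sense. This set is nonempty, convex, and compact under locally uniform convergence.

For $\Phi\in\mathcal C$, let $\nabla\Psi$ be the Brenier map from the normalized measure $e^{-\Phi}dy$ to $e^{-V}dx$. Caffarelli's theorem, applied to this map and its inverse, gives $\beta^{-1}I\preceq\nabla^2\Psi\preceq\alpha^{-1}I$. If $v$ minimizes $\Psi$, then $\Psi(\cdot+v)-\Psi(v)$ belongs to $\mathcal C$. This self-map of $\mathcal C$ is continuous, by uniqueness and stability of Brenier maps. The Schauder–Tychonoff theorem gives a fixed point $\Phi$.

Since $\mathbf EX=0$, we have $\int\nabla\Phi(y-v)e^{-\Phi(y)}dy=0$. Integration by parts gives $\int\nabla\Phi(y)e^{-\Phi(y)}dy=0$. Strong convexity forces $v=0$. So $\nabla\Phi$ is bi-Lipschitz, transports the normalized $e^{-\Phi}$ to $e^{-V}$, and satisfies
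$$\log\det\nabla^2\Phi=V(\nabla\Phi)-\Phi+\text{const}. \tag{4}$$
The right side is locally Lipschitz, so interior regularity for the Monge–Ampère equation [26] shows that $\Phi$ is smooth.

The metric $\nabla^2\Phi\succeq\beta^{-1}I$ is complete. Kolesnikov's bound with $U=\Phi+\text{const}$ shows that the Bakry–Émery theorem applies. Write $\Phi^{ij}$ for the inverse Hessian, use subscripts for derivatives, and sum over repeated indices. Differentiating Eq. (4) gives
$$\Phi^{ij}\Phi_{ijk}=V_j(\nabla\Phi)\Phi_{jk}-\Phi_k.$$
Hence the generator is
$$e^{\Phi}\partial_i(e^{-\Phi}\Phi^{ij}f_j)=\Phi^{ij}f_{ij}-V_j(\nabla\Phi)f_j,$$
and it sends $\Phi_k$ to $-\Phi_k$. The Riemannian inner product of the gradients of $\Phi_k$ and $\Phi_l$ is $\Phi_{kl}$.

Let $(X_t)$ be the image of this diffusion under $\nabla\Phi$, and put $\tau=\nabla^2\Phi\circ(\nabla\Phi)^{-1}$. Itô's formula gives (a). The gradient bound for $S_1\langle\theta,\cdot\rangle=e^{-1}\langle\theta,\cdot\rangle$ gives (b), since $e^2/2\le4$. For (c), write $f=S_u\tilde f$ with $u=\log(p-1)$ and $\|\tilde f\|_{L^2}\le e^{u\Lambda}\|f\|_{L^2}$, and apply hypercontractivity. ∎

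### 3.2 The Smoothed Gradient

Assume that $X$ is regular. Rescale the norm and $\varphi$ together so that $\mathbf E\|X\|=1$. Let $T$ be the dual unit ball. For $\theta\in T$, Borell's lemma gives $|\theta|\le C\,\mathbf E|\langle\theta,X\rangle|\le R$, with $R$ universal. The gradient $\nabla\varphi$ exists almost everywhere and lies in $T$.

**Definition:** Let $\varphi^*$ be the Legendre transform of $\varphi$. For $0<t\le1$, put
$$\vartheta=S_t\nabla\varphi,\qquad \Delta(x)=\varphi(x)-\big(\langle\vartheta(x),x\rangle-\varphi^*(\vartheta(x))\big),$$
where $S_t$ acts on each coordinate. Then $\vartheta$ takes values in $T$. The *defect* $\Delta\ge0$ is the amount lost by using the supporting slope $\vartheta(x)$ in place of $\nabla\varphi(x)$. Expectations of functions on $\mathbb R^d$ refer to the law of $X$.

**Lemma 4:** We have $\mathbf E\Delta\le t$, and $\|\Delta\|_{L^q}\le Cq^{3/2}\sqrt t$ for $q\ge2$.

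***Proof:*** We use the identity $\varphi^*(\nabla\varphi(y))=\langle\nabla\varphi(y),y\rangle-\varphi(y)$. Jensen's inequality for $\varphi^*$ gives
$$\Delta(X_0)\le\mathbf E\big[\varphi(X_0)-\varphi(X_t)+\langle\nabla\varphi(X_t),X_t-X_0\rangle\,\big|\,X_0\big]. \tag{5}$$
Put $\xi=\langle\nabla\varphi(X_0),X_0-X_t\rangle$. By reversibility, the inner product in Eq. (5) has the law of $\xi$. Lemma 3(a) now gives
$$\mathbf E\Delta\le\mathbf E\xi=(1-e^{-t})\,\mathbf E\langle\nabla\varphi(X),X\rangle\le t.$$

Convexity gives $\varphi(X_0)-\varphi(X_t)\le\xi$, so $\|\Delta\|_{L^q}\le2\|\xi\|_{L^q}$. By Lemma 3(a,b), $\xi$ is the sum of a drift bounded by $\int_0^t\|X_u\|\,du$ and a continuous martingale with quadratic variation at most $8\int_0^tS_1(\|\cdot\|^2)(X_u)\,du$. The Burkholder–Davis–Gundy inequality, with constant $C\sqrt q$, and Borell's lemma give
$$\|\xi\|_{L^q}\le(t+C\sqrt{qt})\,(\mathbf E\|X\|^q)^{1/q}\le Cq^{3/2}\sqrt t.\qquad∎$$

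The next lemma is the central estimate. From now on, $s$ satisfies
$$s\ge C_0\log(2/t) \tag{6}$$
for a large universal $C_0$. We choose $C_0$ so that $s\ge4$, and so that each of the finitely many expressions of the form $Cs^at^{-b}e^{-s/2}$ below is at most $t$.

**Lemma 5:** Let $\Sigma=\mathbf E\,\vartheta\vartheta^T$. Let $F(s)$ be the span of its eigenvectors with eigenvalue greater than $e^{-32s^2/t}$. Then $F(s)$ is $\Gamma$-invariant, and
$$\dim F(s)\le e^{33s^2/t},\qquad \mathbf E|P_{F(s)^\perp}\vartheta|^2\le e^{-2s}. \tag{7}$$

***Proof:*** We have $\vartheta(\gamma x)=\gamma\vartheta(x)$ for $\gamma\in\Gamma$, so $\Sigma$ commutes with $\Gamma$. The dimension bound follows from $\operatorname{tr}\Sigma\le R^2$.

The second bound holds for all sufficiently large $s$, because $F(s)$ is then the range of $\Sigma$. It is therefore enough to deduce the bound for $s$ from the bound for $8s$. Put
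$$\zeta=e^{-2s},\qquad J=e^{6s},\qquad F'=F(8s),\qquad T_1=\{\theta\in T:|P_{F'^\perp}\theta|\le1/J\}.$$
The bound for $8s$ gives $\Pr(\vartheta\notin T_1)\le J^2e^{-16s}=\zeta^2$.

*Part I: a small net.* Suppose that $T_1$ contains $N=\lceil e^J\rceil$ points $\theta_i$ that are $\zeta$-separated. Their projections onto $F'$ are $\zeta/2$-separated. Lemma 1(c), applied to $P_{F'}X$, gives
$$\mathbf E\max_i\langle\theta_i,P_{F'}X\rangle\ge\frac{c\zeta\sqrt J}{\log(2\dim F')}\ge\frac{c\,t\,e^{s}}{s^2}.$$
Borell's lemma with exponent $\log N$ bounds the same quantity by
$$\mathbf E\|X\|+\mathbf E\max_i|\langle P_{F'^\perp}\theta_i,X\rangle|\le1+\frac{C\log N}J\le C.$$
These two bounds contradict Eq. (6). Hence $T_1$ contains a $\zeta$-net $\mathcal N$ with at most $e^J$ points. Let $z(x)$ be a point of $\mathcal N$ nearest to $\vartheta(x)$. Then
$$\mathbf E|\vartheta-z|^2\le(1+4R^2)\zeta^2. \tag{8}$$

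*Part II: hypercontractivity.* Put $w=P_{F(s)^\perp}\vartheta$ and $\Lambda=2s/t$. Define $w_0$ by projecting each coordinate of $w$ onto the spectral subspace $[0,\Lambda]$ of $-\mathcal L$. Then $w_0$ also takes values in $F(s)^\perp$. Since $w=S_t(P_{F(s)^\perp}\nabla\varphi)$,
$$\mathbf E|w-w_0|^2\le e^{-2t\Lambda}R^2=R^2\zeta^2. \tag{9}$$
For fixed $v\in\mathcal N$, Lemma 3(c) and the definition of $F(s)$ give
$$\|\langle v,w_0\rangle\|_{L^J}\le J^\Lambda\|\langle v,w\rangle\|_{L^2}\le e^{12s^2/t}\,R\,e^{-16s^2/t}\le R\zeta^2.$$
As $|\mathcal N|^{1/J}\le e$, it follows that $\mathbf E\max_{v\in\mathcal N}|\langle v,w_0\rangle|\le eR\zeta^2$. Together with Eq. (8), this yields
$$\mathbf E|w_0|^2=\mathbf E\langle\vartheta,w_0\rangle=\mathbf E\langle z,w_0\rangle+\mathbf E\langle\vartheta-z,w_0\rangle\le eR\zeta^2+C\zeta\,(\mathbf E|w_0|^2)^{1/2}.$$
Thus $\mathbf E|w_0|^2\le C\zeta^2$. Adding Eq. (9) gives $\mathbf E|w|^2\le Ce^{-4s}\le e^{-2s}$. ∎

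For $j\ge0$, put $F_j=F(2^js)$ and $\ell_j=33\cdot4^js^2/t$. These subspaces increase, and $\ell_j\ge\max(s,\log\dim F_j)$. For $j\ge1$, put $Q_j=P_{F_j}-P_{F_{j-1}}$. Only finitely many $Q_j$ are nonzero.

**Lemma 6:** There is a function $\psi$ with $\Pr(|\varphi(X)-\psi(X)|>\Delta(X))\le2e^{-s}$ such that, for all $k\ge0$ and all $x,y$ with $P_{F_0}x=P_{F_0}y$,
$$|\psi(x)-\psi(y)|\le e^{-s/2}|P_{F_k}(x-y)|+\sum_{j>k}e^{-2^{j-2}s}|Q_j(x-y)|. \tag{10}$$

***Proof:*** Define
$$T'=\{\theta\in T:\ |P_{F_j^\perp}\theta|\le e^{-2^{j-1}s}\text{ for all }j\ge0\},\qquad \psi(x)=\sup_{\theta\in T'}\big(\langle\theta,x\rangle-\varphi^*(\theta)\big).$$
Eq. (7) and Markov's inequality give $\Pr(\vartheta\notin T')\le\sum_{j\ge0}e^{-2^js}\le2e^{-s}$. We always have $\psi\le\varphi$, and $\psi(x)\ge\varphi(x)-\Delta(x)$ whenever $\vartheta(x)\in T'$. In particular, $\psi$ is finite.

Finally, $|\psi(x)-\psi(y)|\le\sup_{\theta\in T'}|\langle\theta,x-y\rangle|$. Writing $\theta=P_{F_0}\theta+(P_{F_k}-P_{F_0})\theta+\sum_{j>k}Q_j\theta$ gives Eq. (10). ∎

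### 3.3 Arbitrary Norms under Symmetry

**Definition:** Draw a query and $n\ge2$ data points independently from one distribution. Let $D_{\min}$ and $D_{\max}$ be the smallest and largest distances from the query to the data. As in [1], the *relative distance ratio* is $\mathrm{RDR}=(D_{\max}-D_{\min})/D_{\min}$.

**Theorem 1:** Let $X$ have a log-concave density, and scale the norm so that $\mathbf E\|X\|=1$. Suppose a group of linear maps preserves the norm and the law of $X$, and all its nonzero invariant subspaces have dimension at least $D\ge16$. Then
$$\mathbf E\big|\|X\|-1\big|\le\frac{C(\log\log D)^2}{\log D}, \tag{11}$$
and for every $q\ge2$,
$$\Pr\Big(\big|\|X\|-1\big|>\frac{Cq^{3/2}(q+\log\log D)}{\sqrt{\log D}}\Big)\le8e^{-q}. \tag{12}$$

***Proof:*** The mean of $X$ is fixed by the group, so it is zero. We may assume that $X$ is regular. Take
$$\varphi=\|\cdot\|,\qquad s=q+C_0\log\log D,\qquad t=34s^2/\log D,$$
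with $q=2$ for Eq. (11). If $t>1$, the corresponding claim follows from Borell's lemma. Otherwise Eq. (6) holds. Lemma 5 gives $\dim F_0\le D^{33/34}<D$, so $F_0=\{0\}$.

Apply Lemma 1(b) to $\psi$, with $s$ in place of $q$, using Eq. (10) with $k=0$. The deviation bound is
$$C\sqrt s\sum_{j\ge1}2^j\ell_je^{-2^{j-2}s}\le Cs^{5/2}t^{-1}e^{-s/2}\le t.$$
Hence there is a constant $a$ such that $|\|X\|-a|\le\Delta(X)+t$ outside an event of probability $7e^{-s}$.

Integrating over the good event and using Lemma 4 shows that $|a|\le C$. Cauchy–Schwarz on the bad event then gives $\mathbf E|\|X\|-a|\le2t+Ce^{-s/2}\le Ct$. In particular $|a-1|\le Ct$, which proves Eq. (11). Lemma 4 also gives $\Pr(\Delta>Cq^{3/2}\sqrt t)\le e^{-q}$, which proves Eq. (12). ∎

Apply Eq. (12) to the difference of two samples, with $q=\log n+\log\log D$. A union bound shows that $\mathrm{RDR}\to0$ in probability whenever $\log n=o((\log D)^{1/5})$.

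Invariance under sign changes and a transitive group of coordinate permutations gives $D=d$. This covers the Minkowski and Chebyshev distances on the uniform cube studied in [1], and it does not require independent coordinates. It also covers matrix data whose law is invariant under signed permutations of rows and columns, with the operator, nuclear or cut norm.

## 4 Manifold Effect

Without symmetry, distances need not concentrate, since a norm may give large weight to one coordinate. We now show that all substantial variation of the distance comes from boundedly many linear features.

### 4.1 Theoretical Analysis

**Theorem 2:** Let $X$ have a log-concave density on $\mathbb R^d$, let $\|\cdot\|$ be any norm, and let $\varphi$ be convex and 1-Lipschitz for that norm. For $0<\varepsilon,\delta\le1/2$, there are a linear map $L:\mathbb R^d\to\mathbb R^m$ and a measurable function $g$ such that
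$$\Pr\big(|\varphi(X)-g(LX)|>\varepsilon\,\mathbf E\|X-\mathbf EX\|\big)\le\delta,\qquad m\le\exp\big(C\varepsilon^{-7}\log^{13}(1/\delta)\big).$$
If a group $\Gamma$ of linear maps preserves $\varphi$ and the law of $X$, then $\ker L$ can be taken $\Gamma$-invariant.

***Proof:*** We treat regular $X$ with $\mathbf E\|X\|=1$, and obtain error $\varepsilon/2$ with failure probability $\delta/2$. This leaves room for the approximation in Section 3.1. Put
$$q=\log(20/\delta),\qquad t=c\varepsilon^2/q^3,\qquad s=q+C_0\log(2/t).$$
For small $c$, we have $t\le\varepsilon/4$, and Lemmas 4 and 6 give
$$\Pr(|\varphi(X)-\psi(X)|>\varepsilon/4)\le e^{-q}+2e^{-s}. \tag{13}$$
Let $k$ be the least integer with $2^ks\ge8\ell_0$. Set $F=F_k$ and $L=P_F$. By Lemma 5, $\ker L$ is $\Gamma$-invariant. Since $2^ks<16\ell_0$,
$$\log\dim F\le\ell_k\le Cs^4/t^3\le C\varepsilon^{-7}\log^{13}(1/\delta).$$

It remains to predict $\psi(X)$ from $P_FX$. Conditioning on all of $P_FX$ might enlarge the remaining covariance too much. We therefore condition weakly on $F$, and exactly only on the much smaller space $F_0$.

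*Part I: weak conditioning.* Let $h=c_0/\ell_k$ and $Y=hP_FX+G$, where $G$ is an independent standard Gaussian in $F$. By Lemma 1(a), $\operatorname{Cov}(X\mid Y)\preceq2I$ with probability at least $1-e^{-s}$.

*Part II: exact conditioning.* Let $\nu$ be the law of $X$ given $(Y,P_{F_0}X)$. Apply Lemma 2 to the law of $X$ given $Y$. With total probability at least $1-2e^{-s}$,
$$\operatorname{Cov}_\nu X\preceq B^2I,\qquad B=Ce^{\ell_0}. \tag{14}$$
On its affine support, the density of $\nu$ is $e^{-h^2|P_Fx|^2/2}$ times a log-concave function. Hence $\operatorname{Cov}_\nu(hP_FX)\preceq I$.

*Part III: concentration under $\nu$.* When Eq. (14) holds, the vector
$$Z=\tfrac12\big(hP_FX+B^{-1}P_{F^\perp}X\big)$$
is log-concave under $\nu$, with covariance at most $I$. Since $P_{F_0}X$ is constant under $\nu$, Eq. (10) applies. As a function of $Z$, $\psi$ satisfies the hypothesis of Lemma 1(b) with projections $P_F,Q_{k+1},Q_{k+2},\dots$ and parameters $\ell_k,\ell_{k+1},\ell_{k+2},\dots$

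The coefficient of $P_F$ is $2h^{-1}e^{-s/2}$. By the choice of $k$, the coefficient of $Q_{k+i}$ is at most $2Be^{-2^{i+1}\ell_0}$. With $\nu$-probability at least $1-5e^{-s}$, the value $\psi(X)$ therefore differs from its smallest $\nu$-median by at most
$$C\sqrt s\Big(\ell_k^2e^{-s/2}+e^{\ell_0}\ell_k\sum_{i\ge1}8^ie^{-2^{i+1}\ell_0}\Big)\le C\sqrt s\,\ell_k^2e^{-s/2}\le Cs^9t^{-6}e^{-s/2}\le t.$$

Because $F_0\subseteq F$, this median is a measurable function of $P_FX$ and $G$. By Eq. (13), it is within $\varepsilon/2$ of $\varphi(X)$ except with probability
$$e^{-q}+9e^{-s}\le10e^{-q}=\delta/2.$$
Since $G$ is independent of $X$, some fixed value of $G$ achieves the same bound. Fixing that value defines $g$. ∎

The difference of two independent samples is log-concave and centered. Applying Theorem 2 to it, with $\varphi=\|\cdot\|$, gives the statement in the introduction.

For a sample of any size $n$, the same $m$ features thus determine all but an expected fraction $\delta$ of the distance matrix, to accuracy $\varepsilon$ times the mean distance. Replacing $\delta$ by $\delta/n^2$ determines every entry at once with probability $1-\delta$, and $m$ is still independent of $d$. The theorem also applies to the distance from a fixed query or a fixed convex set.

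### 4.2 A Criterion for Distance Concentration

**Theorem 3:** Consider a sequence of finite-dimensional normed spaces, each with a log-concave density. In each space let $Z$ be the difference of two independent samples, and scale the norm so that $\mathbf E\|Z\|=1$. Fix $n\ge2$. Along the sequence, $\mathrm{RDR}\to0$ in probability if and only if
$$\sup_{H}\big|\operatorname{Cov}\big(\|Z\|,\mathbf 1\{Z\in H\}\big)\big|\to0, \tag{15}$$
where $H$ ranges over all affine half-spaces.

***Proof:*** Borell's lemma gives $\mathbf E\|Z\|^2\le C$. If $\mathbf E|\|Z\|-1|\to0$, then both $\mathrm{RDR}\to0$ and Eq. (15) follow at once. We show that each of these implies $\mathbf E|\|Z\|-1|\to0$.

If $\mathrm{RDR}\to0$, resampling either endpoint changes a distance by $o(1)$ in probability, and hence in $L^1$. Resampling both endpoints shows that two independent copies of $\|Z\|$ differ by $o(1)$ in $L^1$. The claim follows by Jensen's inequality.

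Now assume Eq. (15). Fix $\varepsilon$, apply Theorem 2 to $\|Z\|$ with $\delta=\varepsilon$, and truncate $g$ to $[0,\varepsilon^{-1/2}]$. Then $\mathbf E|\|Z\|-g(LZ)|\le C\sqrt\varepsilon$, and so
$$\mathbf E\big|\|Z\|-\mathbf E[\|Z\|\mid LZ]\big|\le C\sqrt\varepsilon. \tag{16}$$
We may assume that $LZ$ is isotropic in $\mathbb R^m$. After splitting into finitely many subsequences, we may also assume that $m$ is constant. Let $\rho$ be the density of $LZ$. For $\beta>0$, put
$$\rho_\beta(y)=\rho(y)\,\mathbf E[e^{-\beta\|Z\|}\mid LZ=y],\qquad u(y)=\rho(y)\,\mathbf E[\|Z\|-1\mid LZ=y].$$

By Prékopa's theorem, $\rho$ and $\rho_\beta$ are log-concave. Isotropy gives $\rho_\beta\le\rho\le C_me^{-c_m|y|}$, with constants depending only on $m$. Log-concave functions below this envelope are tight and have uniformly bounded variation, so they form a relatively compact subset of $L^1(\mathbb R^m)$.

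The function $u$ is within $C\beta$ of $(\rho-\rho_\beta)/\beta-\rho$ in $L^1$. Since $\beta$ is arbitrary, the sequence of functions $u$ is relatively compact too. By Eq. (15), each limit point has integral zero on every half-space. Its Fourier transform therefore vanishes, and $\|u\|_{L^1}\to0$.

Eq. (16) now gives $\limsup\mathbf E|\|Z\|-1|\le C\sqrt\varepsilon$. Letting $\varepsilon\to0$ finishes the proof. ∎

### 4.3 Analysis of Examples

**Exponentially many features are necessary.** Take Gaussian data with the Chebyshev norm, and let $\dim F\le\sqrt d$. The set $\mathcal I=\{i:|P_Fe_i|^2\le d^{-1/4}\}$ omits at most $d^{3/4}$ indices. With probability $1-o(1)$, the largest $|G_i|$ has its index in $\mathcal I$, and $\max_{i\in\mathcal I}|(P_FG)_i|\le d^{-1/9}$. On this event, $\|G\|_\infty$ is within $d^{-1/9}$ of $\max_{i\in\mathcal I}|(P_{F^\perp}G)_i|$, which is independent of $P_FG$.

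By the Gumbel limit theorem, for large $d$, $\|G\|_\infty$ falls in any fixed interval of length $c/\sqrt{\log d}$ with probability at most $1/4$. Its mean is of order $\sqrt{\log d}$. So for $\varepsilon=c'/\log d$ with $c'$ small, every function $g$ satisfies
$$\Pr\big(|\|G\|_\infty-g(P_FG)|\le\varepsilon\,\mathbf E\|G\|_\infty\big)\le\tfrac14+o(1).$$
Theorem 2 therefore needs $m>\sqrt d=e^{c'/(2\varepsilon)}$, even for $\delta=1/2$. The same example has $D=d$ and relative fluctuation at least $c/\log d$. Thus Eq. (11) is optimal up to its factor $(\log\log D)^2$.

**Exchangeable data have one relevant feature.** Suppose the norm and the log-concave law are invariant under coordinate permutations. The only proper nonzero invariant subspaces are the diagonal line and its orthogonal complement. Once $d-1$ exceeds the bound on $m$ in Theorem 2, $\ker L$ must contain that complement. The distance is then determined, to the stated accuracy, by the single number $\sum_i(X_i-X_i')$.

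**Independence cannot replace log-concavity.** Let $X_i=\xi_i+G_i/\log d$, with all variables independent. Here $\xi_i$ equals $\pm1$ with probability $1/(2d)$ each, and is zero otherwise. Then $\|X\|_\infty-\mathbf 1\{\xi\ne0\}\to0$ in $L^1$, and $\Pr(\xi=0)\to1/e$. For a subspace $F$ of bounded dimension $m$, we have $\mathbf E|P_F\xi|^2=m/d$. This is negligible against the noise variance $1/\log^2d$, so $P_FX$ is asymptotically independent of $\xi$ in total variation. No bounded number of linear features determines the norm.

## 5 Conclusion

For log-concave data, distance concentration and the manifold effect are two parts of one statement. In every norm, a bounded number of linear features accounts for all substantial variation of the distance. If no linear threshold test correlates with the distance, or if symmetry excludes small invariant subspaces, then the nearest and farthest neighbors in a fixed-size sample become almost equidistant.

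The bounds are structural and are too large for practical dimension reduction. For fixed $\delta$, the optimal value of $\log m$ lies between $c/\varepsilon$ and a fixed power of $1/\varepsilon$, and we have not determined the exponent. We also do not know whether $g$ can always be taken convex, or whether Theorem 2 holds for Lipschitz functions that are not convex.
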